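\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{\bfseries Large deviations for uniform projections of delocalized distributions:\\ a Gaussian variational principle and its exact range}
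\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Fix $k$ and project the distribution of an arbitrary random vector $X^{(n)}$ in $\RR^n$ by a uniform random orthonormal $k$-frame. We prove that the resulting random measures are exponentially tight at speed $n$, with large deviations given by a log-determinant variational problem over Gaussian matrices, if and only if two conditions hold: the one-dimensional marginals of the $X^{(n)}$ form a tight family, and in every orthonormal basis the largest coordinate of $X^{(n)}$ is $o(\sqrt n)$ in probability. No independence, convexity, isotropy, moment or thin-shell assumption is made. Under the two conditions a large deviation principle holds along subsequences, and it holds along the whole sequence precisely when the variational problems $\Gamma$-converge. As an application we characterize, for $1\le p<\infty$ and $p\neq2$, the subspaces of $L_p$ whose unit balls in Lewis position have asymptotically minimal volume radius.\\[2mm]
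{\bf Keywords}. Delocalization, large deviation principle, Lewis position, random projection, Stiefel manifold\\
{\bf MSC:} 52A23, 60F10, 46B06
\end{abstract}

\section{Introduction}

Most low-dimensional marginals of a high-dimensional distribution look alike. This observation goes back to Sudakov \cite{Su} and to Diaconis and Freedman \cite{DF}, and it underlies Klartag's central limit theorem for convex bodies \cite{Kl}. It requires very little of the distribution. By contrast, the exponential cost of seeing an \emph{atypical} marginal has been determined only for special families.

To describe the problem, let $V_{n,k}$ be uniformly distributed on the Stiefel manifold $\{V\in\RR^{k\times n}:VV^T=\Id_k\}$, where $k$ is fixed. For a random vector $X^{(n)}$ in $\RR^n$ and a matrix $V$, let $\mu_{VX^{(n)}}$ be the law of $VX^{(n)}$. Then
\[
\mu_n:=\mu_{V_{n,k}X^{(n)}}
\]
is a random element of the space $\cM_1(\RR^k)$ of probability measures with the weak topology, and one asks for a large deviation principle (LDP) for $\mu_n$. Johnston, Kabluchko and Prochno \cite{JKP} found one for the cube and $k=1$. Kabluchko and Prochno \cite{KP} treated all $k$, for symmetric i.i.d.\ coordinates with all moments and for the uniform distribution on $\ell_p^n$-balls. Kaufmann, Sambale and Th\"ale \cite{KST} extended this to those $p$-radial distributions of \cite{BGMN} whose mixing variable obeys a law of large numbers. In each case the speed is $n$ and the rate function has the form
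\begin{equation}\label{eq:old}
I(\nu)=-\tfrac12\log\det(\Id_k-AA^T),\qquad \nu=\cD\Big(\sum_{j\ge1}A_{\bullet,j}Z_j+\sigma(\Id_k-AA^T)^{1/2}N_k\Big),
\end{equation}
where $\cD$ denotes the law, the $Z_j$ are i.i.d.\ with variance $\sigma^2$, and $N_k$ is an independent standard Gaussian vector. All these proofs pass through a product measure. The insensitivity of \eqref{eq:old} to the radial part, which is emphasized in \cite{KST}, suggests a question: what is the general law behind this formula, and for exactly which distributions does it hold?

We answer both parts. The law is that the cheapest way to produce an atypical projection is to let $V_{n,k}$ imitate a Gaussian matrix with a suitable mean $A$ and a suitable covariance $\Sigma/n$, at the cost $-\frac1{2n}\log\det\Sigma$. Theorem \ref{thm:main} shows that this law holds, together with exponential tightness, if and only if the marginals of $X^{(n)}$ are tight and $X^{(n)}$ is delocalized in every orthonormal basis. Both conditions are met as soon as the marginals have uniformly bounded moments of some order larger than $2$. Formula \eqref{eq:old} is the case in which only the mean matters. In general the covariance gives a second mechanism, which produces laws without any Gaussian convolution factor, even for isotropic vectors on a sphere.

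Our results concern the projected \emph{law}. They are therefore different from the LDPs for the projected \emph{point} in \cite{GKR,KLR,KR}, among which \cite{KLR} covers general vectors under an asymptotic thin-shell condition. The Sanov-type theorems of \cite{BDG} and \cite[Theorem 2.8]{KR} do fit our setting. They correspond to $X^{(n)}$ uniform on $\{\sqrt n e_1,\dots,\sqrt ne_n\}$, the basic example of a localized vector.

The proof is related to the theory of nonlinear large deviations \cite{Au,CD,El18}, where a Gibbs measure whose Hamiltonian has a gradient of low complexity is approximated by a mixture of linear tilts. Linear tilts do not suffice here. We decompose the Gibbs measure by conditioning on a very noisy observation, an idea of Eldan \cite{El20} that we use in the form given by El Alaoui and Montanari \cite{EM}. The main new step is that, for delocalized vectors, the gradient of the Hamiltonian becomes approximately \emph{affine} after this conditioning. We then use logarithmic Sobolev and transport inequalities, as Lacker, Mukherjee and Yeung \cite{LMY} do for strongly log-concave measures. Our Gibbs measures need not be log-concave, and a second noisy observation supplies the curvature that we need.

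Section \ref{sec:pre} collects notation and standard tools. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm; for matrices these are the Hilbert--Schmidt ones. The Euclidean unit ball and sphere are $\BB_2^n$ and $\Sph^{n-1}$, and $\gamma$ is the standard Gaussian measure on the space at hand. We often abbreviate
\[
X=X^{(n)},\qquad U=X/\sqrt n,
\]
and call $X$ isotropic if $\EE XX^T=\Id_n$. For $x\in\RR^{k\times n}$ of rank $k$ put $V(x)=(xx^T)^{-1/2}x$. If $G\sim\gamma$ on $\RR^{k\times n}$, then by rotation invariance $V(G)$ is distributed as $V_{n,k}$ and is independent of $GG^T$.

All LDPs have speed $n$, and we refer to \cite{DZ} for the terminology. The sequence $\mu_n$ is exponentially tight if for each $M$ there is a compact set $\mathcal C$ with $\PP(\mu_n\notin\mathcal C)\le e^{-Mn}$ for large $n$. For $\Phi$ in the space $C_b$ of bounded continuous functions on $\cM_1(\RR^k)$ we set
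\[
\Lambda_n(\Phi):=\frac1n\log\EE e^{n\Phi(\mu_n)}.
\]
Functions $I_n:\cM_1(\RR^k)\to[0,\infty]$ are said to $\Gamma$-converge to $I$ if $\liminf I_n(\nu_n)\ge I(\nu)$ whenever $\nu_n\to\nu$, and if for each $\nu$ there are $\nu_n\to\nu$ with $I_n(\nu_n)\to I(\nu)$. The following facts are in \cite[Section 1.2]{DE} and \cite[Chapters 6--8]{DM}.

\begin{proposition}\label{prop:soft}
\begin{enumerate}
\item[(i)] A good rate function $I$ governs an LDP for $\mu_n$ if and only if $\Lambda_n(\Phi)\to\sup(\Phi-I)$ for all $\Phi\in C_b$.
\item[(ii)] Every sequence $I_n$ has a $\Gamma$-convergent subsequence, and it $\Gamma$-converges if all such subsequences have the same limit. If all $I_n$ are infinite outside one compact set and $\Gamma$-converge to $I$, then $I$ has compact level sets and $\sup(\Phi-I_n)\to\sup(\Phi-I)$ for all $\Phi\in C_b$.
\end{enumerate}
\end{proposition}

Let $H(\cdot|\cdot)$ denote relative entropy. For every probability measure $\pi$ and every $\pi$-integrable $F$, the Gibbs variational inequality states that
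\begin{equation}\label{eq:gibbs}
\log\int e^F\dint\gamma\ \ge\ \int F\,\dint\pi-H(\pi|\gamma),
\end{equation}
with equality for $\pi\propto e^F\gamma$. We also need the Gaussian Poincar\'e inequality and the inequalities of Talagrand \cite{Ta} and Gross \cite{Gr}. Here $\mathcal W_2$ is the quadratic Wasserstein distance.

\begin{proposition}\label{prop:gauss}
Let $Q$ be a non-degenerate Gaussian measure with covariance at most $s^2\Id$. For smooth $f$, and for probability measures $\pi$ with a smooth positive density,
\[
\operatorname{Var}_Qf\le s^2\int|\nabla f|^2\dint Q,\qquad
\mathcal W_2^2(\pi,Q)\le2s^2H(\pi|Q)\le s^4\int\Big|\nabla\log\frac{\dint\pi}{\dint Q}\Big|^2\dint\pi .
\]
\end{proposition}

Finally, the Hermite polynomials $\He_j$ are orthogonal in $L^2(\gamma)$ on $\RR$ and satisfy
\begin{equation}\label{eq:hermite}
\int\He_j^2\,\dint\gamma=j!,\qquad\int e^{itz}\He_j(z)\,\gamma(\dint z)=(it)^je^{-t^2/2}.
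\end{equation}

\section{Main Results}\label{sec:main}

We consider the following two conditions on the sequence $X^{(n)}$.
\begin{itemize}
\item[(T)] \emph{Tight marginals.} The laws of $\langle\theta,X^{(n)}\rangle$, for all $n$ and all $\theta\in\Sph^{n-1}$, form a tight family.
\item[(D)] \emph{Delocalization.} For every sequence of deterministic orthogonal $n\times n$ matrices $O_n$, we have $n^{-1/2}\|O_nX^{(n)}\|_\infty\to0$ in probability.
\end{itemize}
Let $\cG_{n,k}$ be the set of Gaussian random matrices $B=A+n^{-1/2}\Sigma^{1/2}G$ such that
\[
\EE BB^T=\Id_k\qquad\text{and}\qquad\|\Sigma\|_\op\le\sqrt n .
\]
Here $A\in\RR^{k\times n}$, $\Sigma$ is a positive definite operator on $\RR^{k\times n}$, and $G\sim\gamma$ is independent of $X^{(n)}$. The bound on $\|\Sigma\|_\op$ serves only to make Lipschitz functions of $B$ concentrate. Since $\EE|B|^2=k$, the cost of $B$ can be written in two ways:
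\begin{equation}\label{eq:cost}
J(B):=-\frac1{2n}\log\det\Sigma=\frac1nH\big(\cD(\sqrt nB)\,|\,\gamma\big).
\end{equation}
Let $\Sigma_{ij}\in\RR^{n\times n}$ be the block of $\Sigma$ belonging to the rows $i$ and $j$, and let $\Sigma[x]$ be the $k\times k$ matrix with entries $\langle x,\Sigma_{ij}x\rangle/n$. Integrating out both $B$ and $X$ gives the Gaussian mixture
\[
\cD(BX)=\cD\big(AX+\Sigma[X]^{1/2}N_k\big).
\]
With $\inf\emptyset=\infty$, define
\[
I_n(\nu):=\inf\big\{J(B):B\in\cG_{n,k},\ \cD(BX^{(n)})=\nu\big\}.
\]
In everything that follows, $n$ may also run through a subsequence of the integers.

\begin{theorem}\label{thm:main}
Fix $k\in\mathbb N$ and let $X^{(n)}$, $n\ge k$, be arbitrary random vectors in $\RR^n$. The following are equivalent.
\begin{enumerate}
\item[(a)] Conditions {\rm(T)} and {\rm(D)} hold.
\item[(b)] The sequence $\mu_n$ is exponentially tight and, for every $\Phi\in C_b$,
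\begin{equation}\label{eq:main}
\lim_{n\to\infty}\Big(\frac1n\log\EE e^{n\Phi(\mu_n)}-\sup_\nu\{\Phi(\nu)-I_n(\nu)\}\Big)=0 .
\end{equation}
\end{enumerate}
\end{theorem}

Conditions (T) and (D) do not link different dimensions, so on their own they cannot give an LDP along the whole sequence. The next theorem identifies what is missing.

\begin{theorem}\label{thm:ldp}
Fix $k$ and assume {\rm(T)} and {\rm(D)}. Then $\mu_n$ satisfies an LDP with speed $n$ and rate function $I$ if and only if $I_n$ $\Gamma$-converges to $I$, and in that case $I$ is good. Every subsequence has a further subsequence along which this happens.
\end{theorem}

By a union bound, (T) and (D) hold whenever the variables $\langle\theta,X^{(n)}\rangle^2$, $\theta\in\Sph^{n-1}$, are uniformly integrable. This covers all isotropic log-concave vectors. Both conditions are preserved by mixtures and sums of a fixed number of sequences, and by multiplication with a tight scalar factor, whatever the dependence. For isotropic vectors with $|X|=\sqrt n$, Lemma \ref{lem:overlap} shows that (D) is equivalent to
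\[
\PP\big(|\langle X,X'\rangle|>\varepsilon n\big)=o(1/n)\qquad\text{for all }\varepsilon>0,
\]
where $X'$ is an independent copy of $X$. The near-orthogonality condition of Diaconis and Freedman \cite{DF} for typical projections is the same statement with $o(1)$ in place of $o(1/n)$.

To see how \eqref{eq:old} arises, let $X=R_nZ$, where $R_n$ is tight and $Z$ has i.i.d.\ centred coordinates with variance one and finite fourth moment. By \cite{BGMN}, the vectors in \cite{KST} have this form, with $R_n$ converging in probability to a constant. The matrix $\Sigma[Z]$ has mean $\Id_k-AA^T$, and its entries have variance $O(n^{-2}\tr\Sigma^2)=O(n^{-1/2})$. Hence $\cD(BX)$ is uniformly close to
\[
\cD\big(R_n(AZ+(\Id_k-AA^T)^{1/2}N_k)\big),
\]
which depends on $B$ only through $A$. By Fischer's inequality and the concavity of $\log\det$, the least cost for given $A$ is attained when $B-A$ has i.i.d.\ columns, and it equals $-\frac12\log\det(\Id_k-AA^T)$.

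In general $\Sigma$ cannot be eliminated in this way. Let $k=1$ and $n=md$ with $m,d\to\infty$, and let $X$ be uniform on the union of $m$ centred spheres of radius $\sqrt n$ in mutually orthogonal $d$-dimensional subspaces. This vector is isotropic, and it satisfies (D) because $n\EE(\langle X,X'\rangle/n)^4=3/(d+2)$. Take $A=0$, and let $\Sigma$ act on the $j$th subspace as the average of $-\log t$ over $[(j-1)/m,j/m]$. Then $J(B)\le-\frac12\int_0^1\log(-\log t)\,\dint t<\infty$, while $\cD(BX)$ converges to the Laplace law. So this law has finite rate, although it has no Gaussian convolution factor.

For isotropic vectors with a thin shell, the rate functions have a common explicit lower bound. Put
\[
I_*(\nu):=\inf\Big\{-\tfrac12\EE\log\det S:\ \nu=\cD(M+S^{1/2}N_k),\ \EE[MM^T+S]\le\Id_k\Big\},
\]
where $M$ is a random vector in $\RR^k$, $S$ is a random positive definite matrix, and $(M,S)$ is independent of $N_k$.

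\begin{corollary}\label{cor:mix}
Fix $k$. Let $X^{(n)}$ be isotropic, assume {\rm(D)}, and assume that $|X^{(n)}|^2/n\to1$ in probability. Then for every closed $\mathcal C\subset\cM_1(\RR^k)$,
\[
\limsup_{n\to\infty}\frac1n\log\PP(\mu_n\in\mathcal C)\le-\inf_{\mathcal C}I_* .
\]
\end{corollary}

Under these assumptions only mixtures of non-degenerate Gaussian laws can appear at exponential cost, and compactly supported laws cannot. For the localized vector of \cite{BDG}, in contrast, the centred uniform law of variance one has finite rate.

Our last result is geometric. Let $m_p=\EE|N_1|^p$. For an isotropic $X^{(n)}$ with $|X^{(n)}|=\sqrt n$, put
\[
K_n:=\{x\in\RR^n:\EE|\langle x,X^{(n)}\rangle|^p\le m_p\},\qquad v_n:=\Big(\frac{\vol_n(K_n)}{\vol_n(\BB_2^n)}\Big)^{1/n}.
\]
By Lewis' theorem \cite{Le}, the unit ball of every $n$-dimensional subspace of $L_p$ is a linear image of such a body. This includes all $n$-dimensional central sections of $\ell_p^N$-balls. The volume of $K_n$ is largest for $\ell_p^n$, as shown by Ball \cite{Ba}, and smallest for the Euclidean ball, see \cite{LYZ}. We determine all cases of asymptotic equality in the lower bound.

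\begin{theorem}\label{thm:vol}
Fix $1\le p<\infty$ with $p\ne2$, and let $X^{(n)}$ be isotropic with $|X^{(n)}|=\sqrt n$. Then $\liminf v_n\ge1$, and $v_n\to1$ if and only if {\rm(D)} holds.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We begin with two lemmas that bring (T) and (D) into a convenient form. The first reduces matters to vectors satisfying
\begin{equation}\label{eq:bounded}
\EE XX^T\le L\,\Id_n\qquad\text{and}\qquad|X|^2\le Ln
\end{equation}
with $L$ independent of $n$. Its second part is a version of the Maurey--Nikishin factorization argument.

\begin{lemma}\label{lem:tight}
Assume {\rm(T)}.
\begin{enumerate}
\item[(i)] The variables $\langle\zeta,X^{(n)}\rangle$, where $n$ is arbitrary and $\zeta$ is independent of $X^{(n)}$ with $\EE|\zeta|^2\le1$, form a tight family. So do the variables $|MX^{(n)}|$ with $M\in\RR^{n\times n}$, $|M|\le1$.
\item[(ii)] For every $\varepsilon>0$ there are $L$ and random vectors $\tilde X^{(n)}\in\{0,X^{(n)}\}$ that satisfy \eqref{eq:bounded} and $\PP(\tilde X^{(n)}\ne X^{(n)})\le\varepsilon$.
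\end{enumerate}
\end{lemma}

\begin{proof}
We have $\PP(|\langle\zeta,X\rangle|>r^2)\le r^{-2}+\sup_{\theta\in\Sph^{n-1}}\PP(|\langle\theta,X\rangle|>r)$. For $\zeta=M^Tg$ with $g\sim\gamma$, the variable $\langle\zeta,X\rangle$ is distributed as $|MX|N_1$. This proves (i).

By (i) there is an $L$ such that $\PP(\langle MX,X\rangle>L)\le\varepsilon/2$ for all $n$ and all positive semidefinite $M$ of trace one, including $M=\Id_n/n$. The functions $w:\RR^n\to[0,1]$ that vanish on $\{|x|^2>Ln\}$ and satisfy $\EE w(X)\ge1-\varepsilon$ form a convex, weakly compact subset of $L^2(\cD(X))$. For each such $M$ this set contains a $w$ with $\EE[w(X)\langle MX,X\rangle]\le L$, namely the indicator of $\{|x|^2\le Ln,\ \langle Mx,x\rangle\le L\}$. By the minimax theorem, one $w$ works for all $M$. Given $X$, let $\tilde X=X$ with probability $w(X)$ and $\tilde X=0$ otherwise.
\end{proof}

Let $R=\langle U,U'\rangle$, where $U'$ is an independent copy of $U$. Under \eqref{eq:bounded} we have $|R|\le L$ and $\EE R^2\le L^2/n$.

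\begin{lemma}\label{lem:overlap}
Under \eqref{eq:bounded}, condition {\rm(D)} is equivalent to each of the following: {\rm(i)} $n\PP(|R|>\varepsilon)\to0$ for all $\varepsilon>0$; {\rm(ii)} $n\EE|R|^3\to0$.
\end{lemma}

\begin{proof}
Since $n\EE|R|^3\le\varepsilon L^2+L^3n\PP(|R|>\varepsilon)$, (i) implies (ii). If $O$ is orthogonal with rows $o_i$, then
\[
\EE\|OU\|_4^4=\Big\langle\EE U^{\otimes4},\sum_io_i^{\otimes4}\Big\rangle\le(n\EE R^4)^{1/2},
\]
so (ii) implies (D).

Now assume (D). As $U$ is bounded, $d_n:=\sup_O\EE\|OU\|_\infty\to0$. Fix $\varepsilon$ and put $b=L^2/\varepsilon^2$. For $|u|^2\le L$, Chebyshev's inequality gives $P(u):=\PP(|\langle U,u\rangle|>\varepsilon)\le b/n$. For independent copies $u_1,\dots,u_n$ of $U$, the inequality $(1-P)^n\le(1+nP)^{-1}$ therefore yields
\[
\PP\big(\max_i|\langle U,u_i\rangle|>\varepsilon\big)=\EE\big[1-(1-P(U))^n\big]\ge\frac{n\PP(|R|>\varepsilon)}{1+b}=:\kappa_n .
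\]
Fix values of the $u_i$, with $|u_i|^2\le L$, for which the conditional probability is at least $\kappa_n$. Choose disjoint events $E_i\subset\{|\langle U,u_i\rangle|>\varepsilon\}$ of total probability at least $\kappa_n$, and let $\sigma_i=\mathbf 1_{E_i}\operatorname{sgn}\langle U,u_i\rangle$. Let $D$ be the $n\times n$ matrix with columns $\EE[\sigma_iU]$.

We estimate three norms of $D$. First,
\[
\varepsilon\kappa_n\le\sum_i\langle\EE[\sigma_iU],u_i\rangle\le\sqrt{Ln}\,|D|.
\]
Second, $\PP(E_i)\le b/n$ and the $E_i$ are disjoint, so for unit vectors $y,z$,
\[
\langle y,Dz\rangle=\EE\Big[\langle y,U\rangle\sum_iz_i\sigma_i\Big]\le\sqrt{L/n}\,\sqrt{b/n}.
\]
Third, the trace norm of $D$ equals $\max_O\sum_i\EE[\sigma_i\langle U,o_i\rangle]\le d_n$. Since $|D|^2$ is at most the product of the operator norm and the trace norm, we obtain $\varepsilon^2\kappa_n^2\le L\sqrt{Lb}\,d_n\to0$. This is (i).
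\end{proof}

We call $\Phi$ \emph{cylindrical} if
\[
\Phi(\nu)=\varphi\Big(\Big(\int\cos(\langle t_j,z\rangle+b_j)\,\nu(\dint z)\Big)_{j\le m}\Big)
\]
with $t_j\in\RR^k$, $b_j\in\RR$ and $\varphi\in C_c^\infty(\RR^m)$. Fix a smooth $[0,1]$-valued function $\chi$ on the symmetric $k\times k$ matrices with $\chi(\Id_k)=0$ and $\chi(S)\ge\min\{1,|S-\Id_k|^2\}$. For a cylindrical $\Phi$, a number $\lambda\ge1$ and $x\in\RR^{k\times n}$, put
\begin{equation}\label{eq:F}
f_j(x)=\EE\cos(\langle t_j,xU\rangle+b_j),\qquad q(x)=\frac{xx^T}n,\qquad F(x)=n\varphi(f(x))-n\lambda\chi(q(x)),
\end{equation}
where $f=(f_1,\dots,f_m)$. The last term of $F$ is a soft version of the Stiefel constraint. The next proposition is the core of the paper.

\begin{proposition}\label{prop:core}
Assume \eqref{eq:bounded} and {\rm(D)}, and fix $\Phi$ and $\lambda$ as above. There is a constant $C_0$ with the following property. For each fixed $s>0$ there are non-degenerate Gaussian measures $Q_n$ on $\RR^{k\times n}$, with covariance at most $s^2\Id$, such that
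\[
\log\int e^F\dint\gamma\le\int F\,\dint Q_n-H(Q_n|\gamma)+\frac{C_0n}{s^2}+o(n).
\]
\end{proposition}

\begin{proof}
In this proof, constants $C$ do not depend on $n$ or $s$, and constants $C_s$ do not depend on $n$.

By \eqref{eq:bounded}, $\EE\langle t_j,xU\rangle^2\le C|x|^2/n$. Hence $|\nabla f_j|\le C/\sqrt n$ and $\|\nabla^2f_j\|_\op\le C/n$. Moreover,
\begin{equation}\label{eq:grad}
\nabla F(x)=\sum_j\partial_j\varphi(f(x))\,n\nabla f_j(x)-2\lambda\nabla\chi(q(x))\,x,
\end{equation}
and the last term vanishes for $|x|^2>2kn$. It follows that
\begin{equation}\label{eq:Fbounds}
|F|\le Cn,\qquad|\nabla F|\le C\sqrt n,\qquad\|\nabla^2F\|_\op\le C .
\end{equation}
Let $\xi$ have law $\rho\propto e^F\gamma$. Since $\dint\rho/\dint\gamma\le e^{Cn}$, we have $\EE e^{|\xi|^2/4}\le e^{Cn}$. Therefore $\EE|\xi|^4\le Cn^2$ and $\EE|\xi|^2\le C_0n$, which defines $C_0$. We make two noisy observations
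\[
Y=\xi+sg,\qquad Y'=\xi+sg',
\]
where $g,g'\sim\gamma$ and $\xi,g,g'$ are independent.

\medskip\noindent\emph{Step 1: given $Y$, the gradient is almost affine.} We construct affine maps $\mathcal A_y$ of $\RR^{k\times n}$, depending continuously on $y$, such that
\begin{equation}\label{eq:affine}
\EE|\nabla F(\xi)-\mathcal A_Y(\xi)|^2=o(n).
\end{equation}
Fix $j$. Let $w=t_jU^T\in\RR^{k\times n}$ and $\ell(x)=\EE_we^{i\langle w,x\rangle}$, so that $f_j=\operatorname{Re}(e^{ib_j}\ell)$. Define
\begin{align*}
\tilde\ell(y)&=\EE_w\big[e^{i\langle w,y\rangle+s^2|w|^2/2}\big],\\
D(x,y)&=i\,\EE_w\big[w\,e^{i\langle w,y\rangle+s^2|w|^2/2}\big(1-s^2|w|^2-i\langle w,y-x\rangle\big)\big].
\end{align*}
The map $D$ is affine in $x$. For real $\alpha$ put
\[
e_w(\alpha)=\exp\big(i\alpha s\langle w,g\rangle+\alpha^2s^2|w|^2/2\big),\qquad h_w=(1-\partial_\alpha)e_w(\alpha)\big|_{\alpha=1}.
\]
At $y=x+sg$ we then have
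\[
\tilde\ell(y)-\ell(x)=\EE_w\big[e^{i\langle w,x\rangle}(e_w(1)-1)\big],\qquad
D(x,y)-\nabla\ell(x)=i\,\EE_w\big[w\,e^{i\langle w,x\rangle}(h_w-1)\big].
\]
Let $w'$ be an independent copy of $w$, and let $c=s^2\langle w,w'\rangle=s^2|t_j|^2R$. Then $\EE_ge_w(\alpha)=1$ and $\EE_g[e_w(\alpha)\overline{e_{w'}(\alpha')}]=e^{\alpha\alpha'c}$. Differentiating these identities gives $\EE_gh_w=1$ and
\[
\EE_g\big[(h_w-1)\overline{(h_{w'}-1)}\big]=e^c(1-c+c^2)-1 .
\]
The right-hand side has no constant or linear term in $c$, and $|c|\le C_s$. Expanding the squares and using Lemma \ref{lem:overlap}, we find that, uniformly in $x$,
\begin{equation}\label{eq:decode}
\begin{aligned}
\EE_g|\tilde\ell(x+sg)-\ell(x)|^2&\le C_s\EE|R|=o(1),\\
\EE_g|D(x,x+sg)-\nabla\ell(x)|^2&\le C_s\EE|R|^3=o(1/n).
\end{aligned}
\end{equation}
Put $\tilde f_j=\operatorname{Re}(e^{ib_j}\tilde\ell)$, $D_j=\operatorname{Re}(e^{ib_j}D)$ and $\tilde q(y)=q(y)-s^2\Id_k$. From
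\[
n\big(\tilde q(x+sg)-q(x)\big)=s(xg^T+gx^T)+s^2(gg^T-n\Id_k)
\]
we get $\EE_g|\tilde q(x+sg)-q(x)|^2\le C_s(|x|^2+n)/n^2$. Now define
\[
\mathcal A_y(x)=\sum_j\partial_j\varphi(\tilde f(y))\,nD_j(x,y)-2\lambda\nabla\chi(\tilde q(y))\,x .
\]
Comparison with \eqref{eq:grad} shows that $|\nabla F(x)-\mathcal A_y(x)|$ is at most
\[
C\sqrt n\,|f(x)-\tilde f(y)|+Cn\sum_j|\nabla f_j(x)-D_j(x,y)|+C|q(x)-\tilde q(y)|\,|x| .
\]
At $(x,y)=(\xi,Y)$ the first two terms have second moment $o(n)$ by \eqref{eq:decode}. The third has second moment at most $C_s$, because $\EE|\xi|^4\le Cn^2$. This proves \eqref{eq:affine}.

\medskip\noindent\emph{Step 2: the best affine approximation is a Gaussian score.} The conditional density of $\xi$ given $Y=y$ is
\[
\rho_y(x)\propto\exp\Big(F(x)-\frac{|x|^2}2-\frac{|y-x|^2}{2s^2}\Big).
\]
Let $a_y$ and $\Sigma_y$ be its mean and covariance, and let $S_y=\nabla\log\rho_y$. Integration by parts gives $\int S_y\,\dint\rho_y=0$ and $\int S_y\otimes(x-a_y)\,\dint\rho_y=-\Id$. Hence the orthogonal projection of $S_y$ onto the affine maps in $L^2(\rho_y)$ is $-\Sigma_y^{-1}(x-a_y)$. Since $S_y-\nabla F$ is affine, \eqref{eq:affine} implies
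\begin{equation}\label{eq:score}
\EE\big|S_Y(\xi)+\Sigma_Y^{-1}(\xi-a_Y)\big|^2=o(n).
\end{equation}
The projection acts componentwise and does not increase norms. So for each unit vector $e$, by \eqref{eq:Fbounds},
\begin{equation}\label{eq:CR}
\langle\Sigma_y^{-1}e,e\rangle\le\int\langle S_y,e\rangle^2\dint\rho_y=-\int\partial_e^2\log\rho_y\,\dint\rho_y\le C_s .
\end{equation}

\medskip\noindent\emph{Step 3: the second observation.} We have no uniform upper bound for $\Sigma_y$, and this is why $Y'$ is needed. Let $\pi$ be the conditional law of $\xi$ given $(Y,Y')$. Its density is proportional to $\rho_Y(x)e^{-|Y'-x|^2/(2s^2)}$. Let $Q$ be the random Gaussian measure with density proportional to
\[
\exp\Big(-\frac12\big\langle\Sigma_Y^{-1}(x-a_Y),x-a_Y\big\rangle-\frac{|Y'-x|^2}{2s^2}\Big).
\]
By \eqref{eq:CR}, its inverse covariance $\Sigma_Y^{-1}+s^{-2}\Id$ lies between $s^{-2}\Id$ and $C_s\Id$. The factors involving $Y'$ cancel in $\dint\pi/\dint Q$, so that $\nabla\log(\dint\pi/\dint Q)(x)=S_Y(x)+\Sigma_Y^{-1}(x-a_Y)$. Proposition \ref{prop:gauss} and \eqref{eq:score} give
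\begin{equation}\label{eq:W2}
\EE\,\mathcal W_2^2(\pi,Q)=o(n).
\end{equation}
In particular, $\EE\int|x|^2\dint Q\le2\EE|\xi|^2+2\EE\,\mathcal W_2^2(\pi,Q)\le C_sn$.

\medskip\noindent\emph{Step 4: comparison of free energies.} The difference $\EE H(\pi|\gamma)-H(\rho|\gamma)$ is the mutual information between $\xi$ and $(Y,Y')$. It is at most the mean relative entropy of the conditional law of $(Y,Y')$ given $\xi$ with respect to the law of $(sg,sg')$, and the latter equals $\EE|\xi|^2/s^2$. Put $\Psi=F-\log(\dint Q/\dint\gamma)$. The equality case of \eqref{eq:gibbs} and $H(\pi|Q)\ge0$ give
\[
\log\int e^F\dint\gamma\le\EE\Big[\int F\,\dint\pi-H(\pi|\gamma)\Big]+\frac{C_0n}{s^2}\le\EE\int\Psi\,\dint\pi+\frac{C_0n}{s^2}.
\]
By \eqref{eq:Fbounds} and Step 3, $\|\nabla^2\Psi\|_\op\le C_s$ and $\EE\int|\nabla\Psi|^2\dint Q\le C_sn$. Taylor's formula along an optimal coupling yields
\[
\int\Psi\,\dint\pi\le\int\Psi\,\dint Q+\Big(\int|\nabla\Psi|^2\dint Q\Big)^{1/2}\mathcal W_2(\pi,Q)+C_s\mathcal W_2^2(\pi,Q).
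\]
By \eqref{eq:W2} and the Cauchy--Schwarz inequality, the last two terms have expectation $o(n)$. Finally, $\int\Psi\,\dint Q=\int F\,\dint Q-H(Q|\gamma)$. We take for $Q_n$ a realization of $Q$ at which this quantity is at least its mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, (a) implies (b)]
By Lemma \ref{lem:tight}(i), all values of the $\mu_n$ and all laws $\cD(BX^{(n)})$ with $B\in\cG_{n,k}$ lie in one compact set $\mathcal K$. In particular, $\mu_n$ is exponentially tight. Write
\[
\Lambda_n^{\cG}(\Phi):=\sup(\Phi-I_n)=\sup_{B\in\cG_{n,k}}\{\Phi(\cD(BX))-J(B)\}.
\]
Both $\Lambda_n$ and $\Lambda_n^\cG$ are $1$-Lipschitz for the uniform norm on $\mathcal K$. By the Stone--Weierstrass theorem we may therefore assume that $\Phi$ is cylindrical. Replacing $X$ by the vector $\tilde X$ of Lemma \ref{lem:tight}(ii) preserves (D), and it changes both quantities by at most $\varepsilon$ times a constant depending only on $\Phi$. So we may also assume \eqref{eq:bounded}.

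Below, constants $C$ depend only on $k$, $L$ and $\Phi$. For every pair $(M,M')$ of random $k\times n$ matrices independent of $X$, \eqref{eq:bounded} gives
\begin{equation}\label{eq:lip}
|\Phi(\cD(MX))-\Phi(\cD(M'X))|\le C\,\EE|M-M'| .
\end{equation}

\emph{Lower bound.} Let $B\in\cG_{n,k}$. Its covariance is at most $n^{-1/2}\Id$. By the Poincar\'e inequality, the entries of $BB^T$ and of $f(\sqrt nB)$ have variance at most $Cn^{-1/2}$. Also,
\[
|V(B)-B|=|\Id_k-(BB^T)^{1/2}|\le|\Id_k-BB^T|.
\]
Apply \eqref{eq:gibbs} to $x\mapsto n\Phi(\mu_{V(x)X})$ and $\pi=\cD(\sqrt nB)$. With \eqref{eq:cost} and \eqref{eq:lip} we obtain
\[
\Lambda_n(\Phi)+J(B)\ge\EE\Phi(\mu_{V(B)X})\ge\EE\varphi(f(\sqrt nB))-Cn^{-1/4}\ge\varphi(\EE f(\sqrt nB))-Cn^{-1/4}.
\]
Since $\varphi(\EE f(\sqrt nB))=\Phi(\cD(BX))$, it follows that $\Lambda_n(\Phi)\ge\Lambda^\cG_n(\Phi)-Cn^{-1/4}$.

\emph{Upper bound.} Fix a large $\lambda$ and let $F$ be as in \eqref{eq:F}. For $G\sim\gamma$ we have $G/\sqrt n=q(G)^{1/2}V(G)$. The event $\{|q(G)-\Id_k|\le n^{-1/4}\}$ is independent of $V(G)$ and has probability tending to one. On it, $F(G)\ge n\Phi(\mu_{V(G)X})-o(n)$ uniformly. Thus $n\Lambda_n(\Phi)\le\log\int e^F\dint\gamma+o(n)$.

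Apply Proposition \ref{prop:core} with $s^2=C_0\lambda$. Let $\zeta\sim Q_n$ be independent of $X$, with covariance $\Sigma_0\le s^2\Id$. Then
\begin{equation}\label{eq:upper}
\Lambda_n(\Phi)\le\EE\varphi(f(\zeta))-\lambda\EE\chi(q(\zeta))-\frac1nH(Q_n|\gamma)+\frac1\lambda+o(1).
\end{equation}
Since $\varphi$ is bounded, this forces $\EE\chi(q(\zeta))\le C/\lambda$ and $|\EE\zeta|^2\le2H(Q_n|\gamma)\le Cn$ for large $n$. By the Poincar\'e inequality, the entries of $q(\zeta)$ and $f(\zeta)$ then have variance $o(1)$. Consequently $T:=\EE q(\zeta)$ satisfies $|T-\Id_k|\le C\lambda^{-1/2}\le1/2$ for large $n$.

Put $B=T^{-1/2}\zeta/\sqrt n$. Then $\EE BB^T=\Id_k$ and the covariance of $\sqrt nB$ is at most $2s^2\Id$, so $B\in\cG_{n,k}$ for large $n$. Its cost is
\[
J(B)=\frac12\log\det T-\frac1{2n}\log\det\Sigma_0\le\frac12(\tr T-k)-\frac1{2n}\log\det\Sigma_0=\frac1nH(Q_n|\gamma).
\]
Moreover, by \eqref{eq:lip},
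\[
\EE\varphi(f(\zeta))=\Phi(\cD(T^{1/2}BX))+o(1)\le\Phi(\cD(BX))+C\lambda^{-1/2}+o(1).
\]
Inserting both estimates into \eqref{eq:upper} gives $\limsup(\Lambda_n(\Phi)-\Lambda_n^\cG(\Phi))\le C\lambda^{-1/2}$. Now let $\lambda\to\infty$.
\end{proof}

For the converse we show that, if (D) fails, a small non-Gaussian perturbation beats the best Gaussian matrix.

\begin{proof}[Proof of Theorem \ref{thm:main}, (b) implies (a)]
\emph{Necessity of {\rm(T)}.} The first row of $V_{n,k}$ is uniform on $\Sph^{n-1}$. By exponential tightness there is a compact $\mathcal C\subset\cM_1(\RR)$ such that the cone
\[
\Omega_n=\{x\in\RR^n\setminus\{0\}:\cD(\langle x/|x|,X\rangle)\in\mathcal C\}
\]
satisfies $\gamma(\Omega_n^c)\le e^{-2n}$ for large $n$. Let $\theta\in\Sph^{n-1}$ and $g\sim\gamma$. The density of $g+\sqrt n\theta$ with respect to $\gamma$ has $L^2(\gamma)$-norm $e^{n/2}$, so $\PP(g+\sqrt n\theta\notin\Omega_n)\le e^{-n/2}$. Hence for large $n$ there is an $x$ with $|x|\le2\sqrt n$ such that both $x$ and $x+\sqrt n\theta$ lie in $\Omega_n$. Thus $\langle\theta,X\rangle$ is a linear combination, with coefficients of modulus at most $3$, of two variables whose laws are in the tight family $\mathcal C$. The finitely many remaining $n$ do not affect tightness, and (T) follows.

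\emph{Necessity of {\rm(D)}.} Suppose that (T) holds and (D) fails. We show that \eqref{eq:main} fails for $\Phi(\nu)=\beta\int\cos(z_1)\,\nu(\dint z)$ with a small $\beta\in(0,1]$. For this function $\Lambda_n(\Phi)$ does not depend on $k$. The first row of any $B\in\cG_{n,k}$ belongs to $\cG_{n,1}$, and by \eqref{eq:cost} its cost is at most $J(B)$. So it suffices to show that $\limsup(\Lambda_n(\Phi)-\Lambda_n^\cG(\Phi))>0$ when $k=1$.

The function $\psi(u)=e^{-|u|^2/2}\|u\|_4^4$ on $\RR^n$ is bounded and Lipschitz, with constants independent of $n$. By Lemma \ref{lem:tight}(i), $|U|$ is tight. Rotating $X$ changes neither $\Lambda_n$ nor $\Lambda_n^\cG$. After rotating and passing to a subsequence, we may therefore assume that $\EE\psi(U)\ge2c_0>0$.

Let $B=a+n^{-1/2}\Sigma^{1/2}g$, regarded as a vector in $\RR^n$, attain $\Lambda_n^\cG(\Phi)$ up to $\beta/n$. Comparison with $a=0$, $\Sigma=\Id$ shows that $J(B)\le3\beta$. Since $|a|^2+\frac1n\tr\Sigma=1$ and $t-1-\log t\ge(\sqrt t-1)^2$,
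\[
|a|^2+\frac1n|\Sigma^{1/2}-\Id|^2\le|a|^2+\frac1n\tr(\Sigma-\Id-\log\Sigma)=2J(B)\le6\beta .
\]
Put $u=\Sigma^{1/2}U$. By Lemma \ref{lem:tight}(i), $\langle a,X\rangle$ and $|u-U|$ tend to zero in probability as $\beta\to0$, uniformly in $n$. We can thus fix $\beta$ so that, along the subsequence,
\begin{equation}\label{eq:gain}
\EE\big[\cos\langle a,X\rangle\,\psi(u)\big]\ge c_0 .
\end{equation}

Let $0<\delta\le1/8$. As $\He_4\ge-6$, the measure $(1+\delta\He_4)\gamma$ is a symmetric probability measure on $\RR$. By \eqref{eq:hermite} it has variance one, characteristic function $e^{-t^2/2}(1+\delta t^4)$, and relative entropy at most $\int(\delta\He_4)^2\dint\gamma=24\delta^2$. Let $\eta\in\RR^n$ be independent of $X$, with i.i.d.\ coordinates of this law, and put $B'=a+n^{-1/2}\Sigma^{1/2}\eta$.

The vectors $B$ and $B'$ have the same first and second moments, and the log-density of $\sqrt nB$ with respect to $\gamma$ is quadratic. Hence
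\[
H(\cD(\sqrt nB')|\gamma)=nJ(B)+H(\cD(\eta)|\gamma)\le n(J(B)+24\delta^2).
\]
Also, $|B'|^2$ has mean one and variance $O(\langle\Sigma a,a\rangle/n+\tr\Sigma^2/n^2)=O(n^{-1/2})$. By (T), it follows that $\langle B'/|B'|-B',X\rangle\to0$ in probability. So \eqref{eq:gibbs} gives
\[
\Lambda_n(\Phi)\ge\beta\,\EE\cos\langle B',X\rangle-J(B)-24\delta^2-o(1).
\]
Integrating out $\eta$, we have
\[
\EE\cos\langle B',X\rangle=\EE\Big[\cos\langle a,X\rangle\,e^{-|u|^2/2}\prod_i(1+\delta u_i^4)\Big].
\]
The product is a polynomial in $\delta$ with non-negative coefficients. Its terms of degree at least two add up to at most $(8\delta)^2\prod_i(1+u_i^4/8)\le64\delta^2e^{|u|^2/2}$. By \eqref{eq:gain}, the expectation is therefore at least $\EE\cos\langle B,X\rangle+c_0\delta-64\delta^2$. Altogether,
\[
\Lambda_n(\Phi)-\Lambda_n^\cG(\Phi)\ge\beta c_0\delta-88\delta^2-o(1)
\]
along the subsequence. For small $\delta$ this contradicts \eqref{eq:main}.
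\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
All $I_n$ are infinite outside the compact set $\mathcal K$ found above. If they $\Gamma$-converge to $I$ along some subsequence, then \eqref{eq:main} and Proposition \ref{prop:soft} give the LDP with good rate function $I$ along that subsequence. Every subsequence contains a $\Gamma$-convergent one. If $\mu_n$ satisfies an LDP with rate function $I$, then by uniqueness of rate functions every subsequential $\Gamma$-limit equals $I$, and so $I_n$ $\Gamma$-converges to $I$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
Isotropy implies (T). By Theorem \ref{thm:ldp} it suffices to show that every subsequential $\Gamma$-limit is at least $I_*$. So let $B=B_n\in\cG_{n,k}$ satisfy $\cD(BX)\to\nu$ and $J(B)\to\alpha<\infty$ along a subsequence. We must show that $I_*(\nu)\le\alpha$.

By isotropy, $\EE[(AX)(AX)^T+\Sigma[X]]=\Id_k$. Along a further subsequence, $(AX,\Sigma[X])$ therefore converges in law to a pair $(M,S)$. We have $\nu=\cD(M+S^{1/2}N_k)$, and $\EE[MM^T+S]\le\Id_k$ by Fatou's lemma.

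Define $\iota:\RR^k\to\RR^{k\times n}$ by $\iota(t)=tU^T$. Then $\Sigma[X]=\iota^*\Sigma\iota$ and $\EE\,\iota\iota^*=\Id/n$, and $\iota/|U|$ is an isometry when $U\ne0$. Put $S_n=\Sigma[X]/|U|^2$. Jensen's inequality for the spectral measures of $\Sigma$, applied in an eigenbasis of $S_n$, gives $|U|^2\log\det S_n\ge\tr(\iota^*(\log\Sigma)\iota)$. Under the probability measure $\tilde\PP=|U|^2\PP$ we obtain
\[
\tilde\EE\log\det S_n\ge\frac1n\log\det\Sigma=-2J(B),\qquad\tilde\EE\tr S_n\le k .
\]
Since $\EE|U|^2=1$ and $|U|^2\to1$ in probability, the total variation distance between $\tilde\PP$ and $\PP$ tends to zero. Hence $S_n\to S$ in law under $\tilde\PP$. The function $\log\det$ is upper semicontinuous, and the positive parts of $\log\det S_n$ are uniformly integrable by the trace bound. Therefore $\EE\log\det S\ge-2\alpha$. In particular $S$ is almost surely positive definite, and $I_*(\nu)\le\alpha$.
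\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vol}]
Constants in this proof depend only on $p$. Let $\|\cdot\|$ be the norm with unit ball $K_n$, and put
\[
h(z)=\frac{z^2}2-\frac{|z|^p}{p\,m_p},\qquad F_p(x)=n\EE h(\langle x,U\rangle)=\frac{|x|^2}2-\frac{n^{1-p/2}}p\|x\|^p .
\]
Since $|U|=1$, we have $\int F_p\,\dint\gamma=n(\frac12-\frac1p)$. The identity $\int e^{-\|x\|^p}\dint x=\Gamma(1+n/p)\vol_n(K_n)$ and Stirling's formula now give
\begin{equation}\label{eq:volume}
\log v_n=\frac1n\Big(\log\int e^{F_p}\dint\gamma-\int F_p\,\dint\gamma\Big)+o(1).
\end{equation}
Jensen's inequality yields $\liminf v_n\ge1$.

\emph{Sufficiency of {\rm(D)}.} Fix $t>0$. The set $\{\nu\in\cM_1(\RR):\int|z|^p\dint\nu\le t^pm_p\}$ is closed. If it contains $\cD(M+S^{1/2}N_1)$, then by convexity and the symmetry of $N_1$,
\[
t^pm_p\ge\EE|M+S^{1/2}N_1|^p\ge m_p\EE S^{p/2}\ge m_p\exp\big(\tfrac p2\EE\log S\big).
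\]
Thus $I_*\ge-\log t$ on this set. For $\Theta$ uniform on $\Sph^{n-1}$, Corollary \ref{cor:mix} gives $\PP(\|\Theta\|\le t)\le t^ne^{o(n)}$. Fix $r\ge1$, split $[1,r]$ into finitely many intervals whose endpoints have ratio at most $1+\varepsilon$, and apply this bound on each of them. Since $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:cut}
\frac{\vol_n(K_n\cap r\BB_2^n)}{\vol_n(\BB_2^n)}=\EE\big[\min\{r,\|\Theta\|^{-1}\}^n\big]\le e^{o(n)}.
\end{equation}

It remains to remove the truncation. Let $\zeta$ be uniform on $K_n$ and independent of $X$, and denote its covariance by $T/n$. The variables $\langle\zeta,x\rangle$ are log-concave, so their $L^1$- and $L^2$-norms are comparable up to an absolute constant. Hence
\[
m_p^{1/p}\ge\EE|\langle\zeta,X\rangle|\ge c\,\EE\langle TU,U\rangle^{1/2}\ge c\,\EE\langle T^{1/2}U,U\rangle=\frac cn\tr T^{1/2}.
\]
By Markov's inequality, at least half of the volume of $K_n$ lies in the ellipsoid $\mathcal E=(2T)^{1/2}\BB_2^n$. The function $y\mapsto\vol_n(K_n\cap\mathcal E\cap(y+r\BB_2^n))$ vanishes outside $\mathcal E+r\BB_2^n$. By symmetry and the Brunn--Minkowski inequality, it is at most $\vol_n(K_n\cap r\BB_2^n)$. Integrating over $y$ gives
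\[
\tfrac12\vol_n(K_n)\,\vol_n(r\BB_2^n)\le\vol_n(\mathcal E+r\BB_2^n)\,\vol_n(K_n\cap r\BB_2^n).
\]
Apply $(a+b)^2\le(1+r)a^2+(1+1/r)b^2$ to the support functions of $\mathcal E$ and $r\BB_2^n$. Using $\log(1+z)\le\sqrt z$ and $\tr T^{1/2}\le Cn$, we get
\[
\frac{\vol_n(\mathcal E+r\BB_2^n)}{\vol_n(r\BB_2^n)}\le(1+1/r)^{n/2}\det(\Id+2T/r)^{1/2}\le e^{Cn/\sqrt r}.
\]
With \eqref{eq:cut} this gives $\limsup\log v_n\le C/\sqrt r$. Now let $r\to\infty$.

\emph{Necessity of {\rm(D)}.} If (D) fails, then after rotating and passing to a subsequence we have $\EE\|U\|_4^4\ge c_0$ for some $c_0>0$, which depends on the sequence. From $m_{p+2}=(p+1)m_p$ one computes $\int h\,\He_4\,\dint\gamma=2-p$. Let $\varsigma=\operatorname{sgn}(2-p)$, and choose $b\in(0,1]$ with $b\,|\int h\,\He_8\,\dint\gamma|\le|2-p|/2$. The polynomial $P=\varsigma\He_4+b\He_8$ is bounded below. For small $\delta>0$ we may therefore take a vector $\eta\in\RR^n$ with i.i.d.\ coordinates of law $(1+\delta P)\gamma$. It satisfies $H(\cD(\eta)|\gamma)\le C\delta^2n$.

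For a unit vector $u$, the characteristic function of $\langle\eta,u\rangle$ is
\[
e^{-t^2/2}\prod_i\big(1+\delta(\varsigma t^4u_i^4+bt^8u_i^8)\big).
\]
Write the terms of the product of degree at least two in $\delta$ as $\sum_lr_lt^{2l}$. For $\delta_0=4^{-4}/4!$, the coefficients of $1+\delta_0(z^2+z^4)$ are dominated by those of $e^{z/4}$. Since $\prod_ie^{t^2u_i^2/4}=e^{t^2/4}$, it follows that $|r_l|\le(\delta/\delta_0)^24^{-l}/l!$ for $\delta\le\delta_0$. By \eqref{eq:hermite} and $\sqrt{(2l)!}\le2^ll!$, the density of $\langle\eta,u\rangle$ with respect to $\gamma$ is therefore within $L^2(\gamma)$-distance $2(\delta/\delta_0)^2$ of
\[
1+\delta\big(\varsigma\|u\|_4^4\,\He_4+b\|u\|_8^8\,\He_8\big).
\]
As $\|u\|_8^8\le\|u\|_4^4$, we conclude that
\[
\EE h(\langle\eta,u\rangle)\ge\int h\,\dint\gamma+\tfrac12|2-p|\,\delta\|u\|_4^4-C\delta^2 .
\]
Average over $u=U$, and apply \eqref{eq:gibbs} with $\pi=\cD(\eta)$ in \eqref{eq:volume}. Along the subsequence,
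\[
\log v_n\ge\tfrac12|2-p|\,c_0\delta-C\delta^2-o(1).
\]
For small $\delta$ the right-hand side has a positive limit, so $v_n$ does not converge to $1$.
\end{proof}

\end{document}
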